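\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[FE functions from a single ReLU layer]{Which finite element functions are polynomials in a single ReLU layer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
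The sparsely connected network of Hao, Huang and Yi represents Lagrange finite element functions by a layer of ReLU-activated barycentric coordinates, product modules, and a discontinuous cell activation. We determine what can be represented when the cell activation is removed. On a simplicial mesh of a convex polytope in $\R^d$, $d\ge2$, a finite element function of degree $p$ is a $C^{d-1}$ function of one layer of ReLU neurons if and only if its $m$-fold jumps vanish to order $m$ for every $m\le d$. It is then a polynomial of degree at most $p$ in the input and in the ReLU-activated barycentric coordinates of the mesh itself. This gives a network with two hidden layers whose size, for fixed $d$ and $p$ and shape regular meshes, is linear in the number of elements. The condition holds for functions that are $C^{m-1}$ at each interior face of codimension $m$, and it is equivalent to this property when no two facets that meet inside the domain are coplanar. In particular, every $C^{d-1}$ spline on a convex polytope has such a representation, and the exponent $d-1$ cannot be lowered. For $p\ge d$, the same condition describes the exact output space, on convex domains, of a ReLU layer followed by a $\mathrm{ReLU}^p$ layer.
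\end{abstract}

\maketitle

\section{Introduction}

The expressive power of a neural network depends on where its nonsmooth operations are placed. In one variable a single nonsmooth layer is enough for spline theory. With $\sigma_k(t)=\max\{t,0\}^k$, every continuous spline with knots $t_i$ is a polynomial in $x$ and the neurons $\sigma_1(x-t_i)$. In several variables a neuron is nonsmooth along a whole hyperplane, whereas a finite element function is nonsmooth along bounded facets. Exact representations of finite element spaces therefore use an additional nonsmooth mechanism to localize the polynomial pieces.

This division of work is explicit in the network of Hao, Huang and Yi \cite{HHY}. Its first layer computes $\lambda_i^*=\sigma_1(\lambda_i)$ for the barycentric coordinates $\lambda_i$ of every element. Product modules then form polynomials in these quantities. Finally, a discontinuous \emph{cell activation} and an averaging operator select the elements containing the input, and gradients are obtained from modified backward rules. If the product modules may combine coordinates of neighboring elements, kinks outside the facets can cancel, and the selection step may become unnecessary. We ask: \emph{which finite element functions can be built from the barycentric layer and product modules alone?}

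Several works represent entire finite element spaces. He, Li, Xu and Zheng \cite{HLXZ} treated linear elements with deep ReLU networks, He and Xu \cite{HeXu} treated all orders with $\sigma_1$ and $\sigma_2$, and Longo et al.\ \cite{Longo} used step activations for the de Rham complex. Brunck et al.\ \cite{Brunck} proved that two hidden ReLU layers suffice for all continuous piecewise linear functions. Hu, Jin and Xu \cite{HJX} reached two hidden layers for every degree by placing step activations in the first layer. The closest results are those of Hu and Xu \cite{HuXu}. They show that the activation sequence $\sigma_1,\sigma_1,\sigma_p$ produces exactly the continuous piecewise polynomials of degree at most $p$, and that for $d,p\ge2$ the sequence $\sigma_1,\sigma_p$ produces a proper subspace. These statements do not identify the subspace.

A different line of work characterizes individual functions. Chua and Deng \cite{ChuaDeng} showed that a piecewise linear function is a linear combination of absolute values of affine functions, up to an affine term, exactly when its gradient jumps are consistent along each hyperplane. Lin and Unbehauen \cite{LinUnb} studied piecewise smooth analogues, and Chui and Wang \cite{ChuiWang} gave truncated power representations of bivariate splines on cross-cut partitions. To our knowledge, no characterization of the polynomials in one ReLU layer has been given for arbitrary meshes, degrees and dimensions.

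This work gives such a characterization on convex domains. The resulting architecture is
\[
N_{\mathrm{nn}}=\Bigl[d,\ \bigl(|\mathcal E_h|+d,\sigma_1\bigr),\ \bigl(2^p n_{\mathrm{loc}}|\mathcal B_h|,\sigma_p\bigr),\ 1\Bigr].
\]
Here $(n,\sigma)$ stands for $n$ hidden neurons with activation $\sigma$, $n_{\mathrm{loc}}=\binom{p+d}{d}$, $\mathcal E_h$ is the set of interior facets, and $\mathcal B_h$ consists of the sets of at most $d$ interior facets with a common vertex. For a convex polytope in $\R^d$, $d\ge2$, the results are as follows.
\begin{enumerate}
\item A finite element function is a $C^{d-1}$ function of some ReLU layer if and only if its $m$-fold jumps vanish to order $m$ for $1\le m\le d$. It is then computed by the network above. Extra hyperplanes, higher degree and further $C^{d-1}$ layers produce no additional finite element function.
\item The condition follows from $C^{m-1}$ continuity at the interior faces of codimension $m$, and is equivalent to it when no two facets meeting inside the domain are coplanar. It holds for all $C^{d-1}$ splines and fails for some $C^{d-2}$ splines.
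\item For $p\ge d$, the condition identifies the output space of the activation sequence $\sigma_1,\sigma_p$.
\item For $p\ge2$, once neurons on the same hyperplane are merged, backpropagation gives the true gradient wherever it exists, whatever value is assigned to $\sigma_1'(0)$.
\end{enumerate}

Necessity of the jump condition is a Taylor argument. Its case $m=2$ is the familiar first-order obstruction to shallow representations; compare \cite{HLXZ,HuXu}. The main work is sufficiency. We use the filtration by products of Heaviside functions and the alternating sums along flags due to Varchenko and Gelfand \cite{VG}, together with the Orlik--Solomon algebra \cite{OT}. The new ingredient is Lemma~\ref{lem:key}, a vanishing statement proved with a Koszul complex. Homological methods for splines go back to Billera \cite{Billera}, and Koszul homology is applied to trivariate splines on arrangements in \cite{Checa}. Sparsity comes from the classical Brianchon--Gram identity. Conic decompositions of this kind were used for planar ReLU networks by Zanotti \cite{Zanotti}.

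Section~\ref{sec:net} proves the characterization and treats differentiation. Section~\ref{sec:app} applies it to network output spaces and to particular finite elements. Section~\ref{sec:con} states what remains open.

\section{Mesh-induced networks without cell activation}\label{sec:net}

We first define iterated jumps. We then characterize the polynomials in one ReLU layer on an arbitrary hyperplane arrangement, localize the result to the vertex patches of a mesh, and examine backpropagation through the resulting network.

\subsection{Finite element spaces and iterated jumps}

Throughout, $d\ge2$ and $p\ge1$. The domain $\Omega$ is the interior of a convex $d$-polytope, and $\mathcal T_h$ is a conforming simplicial mesh of $\Omega$ with $c$ elements and $N$ vertices. Put $R=\R[x_1,\dots,x_d]$, and let $P_k\subset R$ consist of the polynomials of degree at most $k$, with $P_k=\{0\}$ for $k<0$. The Lagrange space is
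\[
V_h^p=\{u_h\in C(\overline\Omega):\ u_h=u_K\text{ on }K\text{ for some }u_K\in P_p,\ \forall K\in\mathcal T_h\}.
\]
A face of the mesh is \emph{interior} if it meets $\Omega$, and a \emph{facet} is a face of codimension one. For each $\tau\in\mathcal E_h$, choose an element containing $\tau$, let $\lambda_\tau$ be its barycentric coordinate that vanishes on $\tau$, and put $\lambda_\tau^*=\sigma_1(\lambda_\tau)$. These are among the first-layer neurons of \cite{HHY}.

A \emph{ReLU layer with a $C^k$ head} is a function
\[
x\longmapsto G\bigl(\sigma_1(Wx+b)\bigr),
\]
where the width, $W$ and $b$ are arbitrary and $G$ is of class $C^k$ on an open set containing the values of the layer. The head may contain product modules, divisions by nonvanishing quantities, and any number of layers with $C^k$ activations. It may also use $x$ itself, since $t=\sigma_1(t)-\sigma_1(-t)$.

Let $U\subset\R^d$ be nonempty, open and convex, and let $\cA$ be a finite set of affine hyperplanes $H=\{\ell_H=0\}$. The \emph{chambers} are the components of $U\setminus\bigcup_{H\in\cA}H$. A \emph{piecewise polynomial on $(U,\cA)$} assigns an element of $R$ to each chamber. Identities between piecewise polynomials are understood on the chambers. For $B\subset\cA$ put
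\[
\chi_H=\mathbf 1_{\{\ell_H>0\}},\qquad \chi_B=\prod_{H\in B}\chi_H,\qquad \ell_B=\prod_{H\in B}\ell_H,\qquad \cH_m=\spn_\R\{\chi_B:|B|\le m\}.
\]
A \emph{flat} is a nonempty intersection of hyperplanes of $\cA$, including $\R^d$. A \emph{basis} of a flat $X$ is a set of $\codim X$ hyperplanes of $\cA$ with intersection $X$. We call $B$ \emph{transversal} if it is a basis of a flat that meets $U$. For an affine subspace $X$, let $I_X\subset R$ be its vanishing ideal. A polynomial \emph{vanishes to order $m$} at a point if its derivatives of order less than $m$ vanish there. It lies in $I_X^m$ exactly when it vanishes to order $m$ on a nonempty relatively open subset of $X$.

Fix $x\in U$, an ordered basis $v=(v_1,\dots,v_d)$ of $\R^d$, and $1\le m\le d$. For $\eps\in\{\pm1\}^m$, extended by $\eps_j=1$ for $j>m$, put
\[
\gamma_\eps(t)=x+\sum_{j=1}^d\eps_j\,t^{\,d+1-j}v_j,\qquad X_j=x+\spn\{v_{j+1},\dots,v_d\}.
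\]
For small $t>0$, the sign of $\ell_H(\gamma_\eps(t))$ is that of the first nonzero entry of
\begin{equation}\label{eq:sign}
\ell_H(x),\quad \eps_d\nabla\ell_H\cdot v_d,\quad\dots,\quad \eps_1\nabla\ell_H\cdot v_1 .
\end{equation}
Thus $\gamma_\eps(t)$ stays in one chamber. If $f$ is a piecewise polynomial and $f_\eps$ is its polynomial on that chamber, the \emph{$m$-fold jump} of $f$ is
\[
J^m_{x,v}f=\sum_{\eps\in\{\pm1\}^m}\eps_1\cdots\eps_m\,f_\eps\in R .
\]
So $J^1$ is the jump across $X_1$, $J^2$ is the change of that jump across $X_2\subset X_1$, and so on. The map $J^m_{x,v}$ is $R$-linear and is unchanged when hyperplanes are added to $\cA$. We call $f$ \emph{admissible} if
\begin{equation}\label{eq:adm}
J^m_{x,v}f\ \text{ vanishes to order $m$ at $x$}\qquad\text{for all }x\in U,\text{ all }v,\text{ and }1\le m\le d .
\end{equation}
A function $u_h\in V_h^p$ is regarded as a piecewise polynomial on $\Omega$ for the hyperplanes spanned by the interior facets.

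\begin{lemma}\label{lem:basic}
Let $f$ be a piecewise polynomial on $(U,\cA)$, and let $x,v,m$ be as above.
\begin{enumerate}
\item[(i)] If $|B|<m$, then $J^m_{x,v}\chi_B=0$. If $|B|=m$, then $J^m_{x,v}\chi_B=0$ unless $B$ has an ordering with $H_1\cap\dots\cap H_j=X_j$ for all $j\le m$. In that case
\[
J^m_{x,v}\chi_B=\sign\det(\nabla\ell_{H_i}\cdot v_j)_{i,j\le m}.
\]
\item[(ii)] There is a nonempty relatively open set $O\subset X_m\cap U$ such that, for $x'\in O$, every $H\in\cA$ through $x'$ contains $X_m$, and $J^m_{x',v}f=J^m_{x,v}f$. If $f$ is admissible, then $J^m_{x,v}f\in I_{X_j}^j$ for $1\le j\le m$.
\item[(iii)] Each $\chi_B$ is a linear combination of the $\chi_{B'}$ with $B'\subset B$ transversal. If $f$ has degree at most $p$, then $f=\sum_B a_B\chi_B$ with $B$ transversal and $a_B\in P_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:sign}, the value of $\chi_H$ on $\gamma_\eps$ is independent of $\eps$ if $H\not\supset X_m$. Otherwise there is a unique $j\le m$ with $H\supset X_j$ and $H\not\supset X_{j-1}$, and the value is $\frac12\bigl(1+\eps_j\sign(\nabla\ell_H\cdot v_j)\bigr)$. The alternating sum vanishes unless every $\eps_j$ occurs in some factor. This is impossible for $|B|<m$. For $|B|=m$ it means that $B$ has the stated ordering. The sum is then $\prod_j\sign(\nabla\ell_{H_j}\cdot v_j)$, and the matrix is triangular.

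(ii) Let $O$ consist of the points of $X_m\cap U$ at which each $\ell_H$ with $H\not\supset X_m$ has the same nonzero sign as on the curves $\gamma_\eps$. It contains $x+\sum_{j>m}t^{d+1-j}v_j$ for small $t>0$. By \eqref{eq:sign}, the curves starting at $x'\in O$ enter the same chambers as those starting at $x$. For admissible $f$, this gives $J^m_{x,v}f\in I_{X_m}^m$. For $j<m$, the polynomial $J^m_{x,v}f$ is a signed sum of jumps $J^j_{x,v'}f$, where $v'$ differs from $v$ in the signs of $v_{j+1},\dots,v_m$. Each of these lies in $I_{X_j}^j$.

(iii) Consider the convex set $\{(\ell_H(y))_{H\in B}:y\in U\}\subset\R^B$. If it meets every open orthant, then the separation theorem shows that $0$ is an interior point, so $B$ is transversal. Otherwise some product over $H\in B$ of factors $\chi_H$ or $1-\chi_H$ vanishes on all chambers. Expanding it expresses $\chi_B$ through proper subsets of $B$, and we use induction. Finally, the indicator of a chamber is a product of factors $\chi_H$ and $1-\chi_H$, because $U$ is convex.
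\end{proof}

\subsection{Network representation on a hyperplane arrangement}

\begin{proposition}[Polynomials in one ReLU layer]\label{prop:arr}
Let $U\subset\R^d$ be open and convex, let $\cA$ be any finite set of hyperplanes, and let $f$ be a piecewise polynomial of degree at most $p$ on $(U,\cA)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is a ReLU layer with a $C^{d-1}$ head.
\item[(b)] $f$ is admissible.
\item[(c)] There are $q_B\in P_{p-|B|}$, indexed by the transversal sets $B\subset\cA$, such that
\[
f=\sum_B q_B\prod_{H\in B}\sigma_1(\ell_H).
\]
\end{enumerate}
\end{proposition}

The rest of this subsection proves the proposition. Clearly (c) implies (a).

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)}]
Write $f=G\circ s$ with $s(y)=\sigma_1(Wy+b)$, and add the hyperplanes of the nonconstant neurons to $\cA$. Fix $x,v,m$, and let $T$ be the Taylor polynomial of $G$ of degree $m-1$ at $s(x)$. Each component of $s$ belongs to $R\,\cH_1$. Hence $g=T\circ s$ belongs to $R\,\cH_{m-1}$, and $J^m_{x,v}g=0$ by Lemma~\ref{lem:basic}(i). Since $s$ is Lipschitz,
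\[
f(y)-g(y)=o(|y-x|^{m-1})\qquad(y\to x).
\]
A chamber with $x$ in its closure coincides near $x$ with an open cone. The polynomial of $f-g$ on such a chamber therefore vanishes to order $m$ at $x$. So does $J^m_{x,v}f=J^m_{x,v}(f-g)$.
\end{proof}

For the remaining implication we remove the $m$-fold jumps of $f$ successively for $m=d,\dots,1$. The difficulty is that many hyperplanes may contain the same flat. The products $\chi_B$ then satisfy relations, and their coefficients cannot be treated separately.

Fix a flat $X$ of codimension $m$ and let $\cA_X=\{H\in\cA:H\supset X\}$. We recall the Orlik--Solomon algebra $A$ of $\cA_X$ from \cite[Section~3.1]{OT}. Take the real exterior algebra on generators $e_H$, $H\in\cA_X$, with the graded derivation $\partial$ given by $\partial e_H=1$. For an ordered set $T$ write $e_T=\prod_{H\in T}e_H$. Then $A$ is the quotient by the ideal generated by the $\partial e_T$ for which the $\ell_H$, $H\in T$, are linearly dependent. For such $T$ also $e_T=0$ in $A$. The derivation descends to $A$, satisfies $\partial^2=0$, and
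\[
A=\bigoplus_Y A_Y,
\]
where $Y$ runs over the flats of $\cA_X$. The space $A_Y$ is spanned by the $e_B$ with $B$ a basis of $Y$. Its relations are spanned by the equations $\partial e_T=0$ with $|T|=\codim Y+1$ and $\bigcap T=Y$, dependent monomials being omitted. In particular $A_Y$ depends only on $\cA_Y$.

If $a\in A_Y$ and $H\supset Y$, then $e_Ha=0$, and hence $a=e_H\partial a$. Thus
\begin{equation}\label{eq:inj}
\partial\ \text{is injective on }A_Y\qquad(Y\ne\R^d).
\end{equation}
Let $\pi_Y$ be the projection onto $A_Y$. For a flag $\bX=(X_1\supset\dots\supset X_m=X)$ of flats with $\codim X_j=j$, define
\[
\langle a,\bX\rangle=\partial\,\pi_{X_1}\partial\cdots\pi_{X_{m-1}}\partial a\in\R,\qquad a\in A_X,
\]
and extend $R$-linearly to $R\otimes A_X$. By \eqref{eq:inj}, these functionals separate the points of $A_X$. Distinct subsets of a basis have distinct intersections. Hence $\langle e_B,\bX\rangle=0$ unless $B$ has an ordering with $H_1\cap\dots\cap H_j=X_j$ for all $j$, and for that ordering
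\begin{equation}\label{eq:flag}
\langle e_{H_m}\cdots e_{H_1},\bX\rangle=1 .
\end{equation}

Choose $w_1,\dots,w_m$ spanning a complement of the direction of $X$. For $B=(H_1,\dots,H_m)$ in $\cA_X$ put
\[
D(B)=\det(\nabla\ell_{H_i}\cdot w_j),\qquad \omega_B=\sign D(B)\,e_B .
\]
The element $\omega_B$ does not depend on the ordering of $B$. The next lemma is a form of the Varchenko--Gelfand relations \cite{VG}.

\begin{lemma}\label{lem:VG}
Let $a_B\in P_p$, where $B$ runs over the bases of $X$. If $\sum_Ba_B\omega_B=0$, then $\sum_Ba_B\chi_B\in P_p\,\cH_{m-1}$.
\end{lemma}

\begin{proof}
Comparing coefficients of monomials, it suffices to treat a defining relation of $A_X$. Let $T=(H_0,\dots,H_m)$ have intersection $X$, and put $\alpha_i=(-1)^iD(T\setminus H_i)$. The relation reads $\sum_i\sign(\alpha_i)\,\omega_{T\setminus H_i}=0$. The $\alpha_i$ are not all zero, and Cramer's rule gives $\sum_i\alpha_i\ell_{H_i}=0$. Consequently
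\[
\prod_{\alpha_i>0}\chi_{H_i}\prod_{\alpha_i<0}(\chi_{H_i}-1)=0,\qquad
\prod_{\alpha_i>0}(\chi_{H_i}-1)\prod_{\alpha_i<0}\chi_{H_i}=0 .
\]
Subtract these identities and multiply by $\prod_{\alpha_i=0}\chi_{H_i}$. The terms $\chi_T$ cancel, leaving $\sum_i\sign(\alpha_i)\,\chi_{T\setminus H_i}\in\cH_{m-1}$.
\end{proof}

The main step converts orders of vanishing along flags into divisibility by the products $\ell_B$.

\begin{lemma}\label{lem:key}
Let $r\in P_p\otimes A_X$. Suppose that $\langle r,\bX\rangle\in I_{X_j}^j$ for every flag $\bX$ ending at $X$ and all $1\le j\le m$. Then
\[
r=\sum_B q_B\,\ell_B\,\omega_B,\qquad q_B\in P_{p-m},
\]
where $B$ runs over the bases of $X$.
\end{lemma}

\begin{proof}
Let $R_X\subset R$ be the subalgebra generated by the $\ell_H$, $H\in\cA_X$. It is a polynomial ring in $m$ variables, graded by $\deg\ell_H=1$. Let $M\subset R_X\otimes A$ be the $R_X$-subalgebra generated by the elements $\ell_He_H$. Since $\partial(\ell_He_H)=\ell_H$, it is a complex
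\[
0\longrightarrow M_m\xrightarrow{\ \partial\ }M_{m-1}\xrightarrow{\ \partial\ }\cdots\xrightarrow{\ \partial\ }M_0=R_X\longrightarrow0,
\]
where $M_j$ is generated as a module by the $\ell_Be_B$ with $|B|=j$. The differential preserves the polynomial degree, which we denote by $t$. Write $M(X)=M_m$ for the top module. Then
\begin{equation}\label{eq:split}
M_j=\bigoplus_{\codim Y=j}R_X\otimes_{R_Y}M(Y),
\end{equation}
because $R_X$ is a polynomial ring over $R_Y$, and hence free over it.

Call a complex $C$ of graded modules \emph{linear} if $H_n(C)_t=0$ whenever $t>n$. For an exact sequence $0\to C'\to C\to C''\to0$, the long exact homology sequence gives two rules:
\begin{equation}\label{eq:rules}
C',C''\text{ linear}\ \Longrightarrow\ C\text{ linear};\qquad\quad C',C\text{ linear}\ \Longrightarrow\ C''\text{ linear}.
\end{equation}

\emph{Step 1.} We prove by induction on $m$ that
\begin{equation}\label{eq:linear}
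M\text{ is linear},\qquad\text{and}\qquad \Tor_i^{R_X}(M(X),\R)_t=0\quad\text{for }t>i+m .
\end{equation}
For $m=0$ we have $M=\R$. Let $m\ge1$, and choose a basis $H_1,\dots,H_m$ of $X$. Let
\[
\cK=R_X\otimes\Lambda(\theta_1,\dots,\theta_m),\qquad \partial\theta_i=\ell_{H_i},
\]
be the Koszul complex, where $\theta_i$ has homological and polynomial degree one. It is a graded free resolution of $\R$ over $R_X$. Tensor products with $\cK$ are taken over $R_X$.

Place $M_j$ in homological degree $j$. Then $H_n(M_j\otimes\cK)=\Tor^{R_X}_{n-j}(M_j,\R)$. A graded free resolution of $M(Y)$ over $R_Y$ remains exact after extension to $R_X$, so this extension leaves the graded Tor groups unchanged. By \eqref{eq:split} and the induction hypothesis, $M_j\otimes\cK$ is linear for $j<m$. Put $M'=\bigoplus_{j<m}M_j$. Filtering by $j$ and using the first rule in \eqref{eq:rules}, we see that $M'\otimes\cK$ is linear. In the exact sequence
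\begin{equation}\label{eq:ses}
0\longrightarrow M'\otimes\cK\longrightarrow M\otimes\cK\longrightarrow M_m\otimes\cK\longrightarrow0,
\end{equation}
the last complex is zero in homological degrees below $m$. Therefore
\begin{equation}\label{eq:low}
H_n(M\otimes\cK)_t=0\qquad(n<m,\ t>n).
\end{equation}

We now use the multiplication of $M$. The assignment $\theta_i\mapsto\ell_{H_i}e_{H_i}$ defines a homomorphism of $R_X$-algebras $\iota:\cK\to M$ that preserves both degrees and commutes with $\partial$. By the Leibniz rule,
\[
M\otimes\cK\longrightarrow M,\qquad a\otimes k\longmapsto a\,\iota(k),
\]
is a chain map. It is a left inverse of the chain map $a\mapsto a\otimes1$. Hence $H_n(M)$ embeds in $H_n(M\otimes\cK)$, and \eqref{eq:low} gives $H_n(M)_t=0$ for $n<m$ and $t>n$. Also $H_m(M)=0$ by \eqref{eq:inj}. Thus $M$ is linear.

Next, filter $M\otimes\cK$ by the number $i$ of factors $\theta$. Each quotient is a direct sum of copies of $M$, shifted by $i$ in both degrees, and is therefore linear. So $M\otimes\cK$ is linear. The second rule in \eqref{eq:rules}, applied to \eqref{eq:ses}, shows that $M_m\otimes\cK$ is linear. This is the second assertion of \eqref{eq:linear}.

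\emph{Step 2.} We prove the lemma by induction on $m$, the case $m=0$ being trivial. Complete $\ell_{H_1},\dots,\ell_{H_m}$ to affine coordinates by $z=(z_1,\dots,z_{d-m})$, so that $R=R_X[z]$. Expand
\[
r=\sum_{|\beta|+t\le p}z^\beta r_{\beta,t},\qquad r_{\beta,t}\in(R_X)_t\otimes A_X .
\]
The ideals $I_{X_j}^j$ are generated by homogeneous elements of $R_X$, so each $r_{\beta,t}$ satisfies the hypothesis. It suffices to show that $r_{\beta,t}\in M_m$. Indeed, $r_{\beta,t}$ is then a combination of the $\ell_B\omega_B$ with coefficients of degree $t-m$.

We may thus assume that $0\ne r\in(R_X)_t\otimes A_X$. Some $\langle r,\bX\rangle$ is nonzero and lies in $I_X^m$, so $t\ge m$. Let $Y\supset X$ be a flat of codimension $m-1$. For a flag $\mathbf Y$ ending at $Y$ we have
\[
\langle\pi_Y\partial r,\mathbf Y\rangle=\langle r,(\mathbf Y,X)\rangle .
\]
Hence $\pi_Y\partial r$ satisfies the hypothesis for $Y$, and lies in $R\,M(Y)$ by induction. Setting $z=0$ shows that it lies in $R_X\,M(Y)$. Therefore $\partial r\in M_{m-1}$. It is a cycle of polynomial degree $t>m-1$, so Step~1 gives $r'\in M_m$ with $\partial r=\partial r'$. By \eqref{eq:inj}, $r=r'$.
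\end{proof}

\begin{proof}[Proof that \textup{(b)} implies \textup{(c)}]
We show by induction on $m$ that every admissible $f\in P_p\,\cH_m$ has the form (c). This suffices, since $f\in P_p\,\cH_d$ by Lemma~\ref{lem:basic}(iii). The case $m=0$ is clear. For $m\ge1$, the same lemma gives
\[
f=\sum_X\ \sum_{B\text{ basis of }X}a_B\chi_B+f',\qquad a_B\in P_p,\quad f'\in P_p\,\cH_{m-1},
\]
where $X$ runs over the flats of codimension $m$ that meet $U$. For each such flat put $r_X=\sum_Ba_B\omega_B$, summed over its bases.

Given a flag $\bX$ ending at $X$, choose $x\in X\cap U$ and a basis $v$ with $X_j=x+\spn\{v_{j+1},\dots,v_d\}$ for $j\le m$. The determinant in Lemma~\ref{lem:basic}(i) is $D(B)$ times a nonzero constant independent of $B$. Comparing that lemma with \eqref{eq:flag}, we obtain
\[
J^m_{x,v}f=\pm\langle r_X,\bX\rangle .
\]
By Lemma~\ref{lem:basic}(ii), $r_X$ satisfies the hypothesis of Lemma~\ref{lem:key}. Thus $r_X=\sum_Bq_B\ell_B\omega_B$ with $q_B\in P_{p-m}$. Define
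\[
g=\sum_X\sum_Bq_B\ell_B\chi_B=\sum_X\sum_Bq_B\prod_{H\in B}\sigma_1(\ell_H).
\]
Lemma~\ref{lem:VG}, applied to the coefficients $a_B-q_B\ell_B$, gives $f-g\in P_p\,\cH_{m-1}$. The function $g$ is admissible because (a) implies (b). The induction hypothesis therefore applies to $f-g$.
\end{proof}

\begin{example}
On $\R^2$ let $f=\sigma_1(\min\{x,y\})$. Its jump across the diagonal is $\pm(x-y)$ on the positive half and zero on the negative half. The double jump at the origin vanishes only to order one, so $f$ is not a ReLU layer with a $C^1$ head. Its square is admissible, and indeed
\[
f^2=\sigma_1(x)\sigma_1(y)-\sigma_1(y)\sigma_1(x-y)-\sigma_1(x)\sigma_1(y-x).
\]
\end{example}

\subsection{Network architecture of Lagrange elements}

Applied directly to a mesh, Proposition~\ref{prop:arr} allows products involving distant facets. These can be avoided. Recall that $\mathcal B_h$ consists of the sets of at most $d$ interior facets with a common vertex, including the empty set.

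\begin{proposition}[Exact representation without cell activation]\label{prop:mesh}
Let $\mathcal T_h$ be a simplicial mesh of the convex polytope $\Omega$, and let $u_h\in V_h^p$. The following are equivalent.
\begin{enumerate}
\item[(a)] On $\Omega$, $u_h$ is a ReLU layer with a $C^{d-1}$ head.
\item[(b)] $u_h$ is admissible.
\item[(c)] There are $q_B\in P_{p-|B|}$ such that
\begin{equation}\label{eq:rep}
u_h(x)=\sum_{B\in\mathcal B_h}q_B(x)\prod_{\tau\in B}\lambda_\tau^*(x),\qquad\forall x\in\overline\Omega .
\end{equation}
\end{enumerate}
In this case $u_h$ is computed on $\overline\Omega$ by a network with architecture
\[
N_{\mathrm{nn}}=\Bigl[d,\ \bigl(|\mathcal E_h|+d,\sigma_1\bigr),\ \bigl(2^p n_{\mathrm{loc}}|\mathcal B_h|,\sigma_p\bigr),\ 1\Bigr].
\]
Its hidden layers depend only on $\mathcal T_h$ and $p$, and each hidden neuron has at most $2d$ inputs.
\end{proposition}

If at most $s$ interior facets meet at a vertex, then $|\mathcal B_h|\le N(s+1)^d$. On shape regular meshes, the network therefore has $O(c)$ neurons and nonzero weights, with a constant depending on $d$, $p$ and the shape regularity.

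\begin{proof}
In view of Proposition~\ref{prop:arr}, it remains to derive \eqref{eq:rep} from (b) and to construct the network.

For a nonempty face $F$ of an element $K$, let $C_F(K)$ be the cone on which the barycentric coordinates of $K$ that vanish on $F$ are nonnegative. In particular $C_K(K)=\R^d$. Since the barycentric coordinates sum to one, $\prod_{i=1}^{d+1}(1-\mathbf 1_{\{\lambda_i\ge0\}})=0$. Expanding gives the Brianchon--Gram identity
\[
\mathbf 1_K=\sum_{F\subset K}(-1)^{\dim F}\,\mathbf 1_{C_F(K)} .
\]
Multiply by $u_K$ and sum over $K$. Almost everywhere in $\Omega$,
\begin{equation}\label{eq:BG}
u_h=\sum_F(-1)^{\dim F}u^F,\qquad u^F=\sum_{K\supset F}u_K\,\mathbf 1_{C_F(K)},
\end{equation}
where $F$ runs over all nonempty faces of the mesh, including boundary faces and elements.

Fix $F$ and a point $x_F$ in its relative interior. Let $\cA_F$ be the set of hyperplanes spanned by interior facets containing $F$, and let
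\[
U_F=\{x_F+\rho(y-x_F):\ y\in\Omega,\ \rho>0\}.
\]
This is an open convex cone that contains $\Omega$ and coincides with it near $x_F$. The cones $C_F(K)$ and the chambers of $(U_F,\cA_F)$ are invariant under dilations about $x_F$. The intersection of a chamber with a small ball about $x_F$ is convex and meets no facet, so it lies in a single element $K\supset F$. The whole chamber then lies in the interior of $C_F(K)$. Hence $u^F$ is a piecewise polynomial on $(U_F,\cA_F)$, and it agrees with $u_h$ near $x_F$.

For $x\in U_F$ put $x_\rho=x_F+\rho(x-x_F)$. By \eqref{eq:sign}, the polynomial $J^m_{x_\rho,v}u^F$ does not depend on $\rho>0$. For small $\rho$ it equals $J^m_{x_\rho,v}u_h$ and so vanishes to order $m$ at $x_\rho$. Its derivatives at $x_\rho$ are polynomials in $\rho$, so the same holds at $\rho=1$. Thus $u^F$ is admissible.

Apply Proposition~\ref{prop:arr} to $u^F$, choosing each $\ell_H$ to be $\lambda_\tau$ for an interior facet $\tau$ with $F\subset\tau\subset H$. Every product obtained involves at most $d$ facets, all containing $F$. Substitution in \eqref{eq:BG} gives \eqref{eq:rep} almost everywhere, and by continuity on $\overline\Omega$.

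The first layer consists of the $\lambda_\tau^*$ and of $d$ neurons $\sigma_1(x_i+b_i)$, where $x_i+b_i>0$ on $\overline\Omega$. For each $B$, there are at most $n_{\mathrm{loc}}$ terms $x^\alpha\prod_{\tau\in B}\lambda_\tau^*$ with $|\alpha|+|B|\le p$. After padding with ones, each is a product of $p$ affine functions of at most $2d$ first-layer outputs. It is computed by the product module
\begin{equation}\label{eq:prod}
a_1\cdots a_p=\frac1{2^{p-1}p!}\sum_{\eps\in\{\pm1\}^p}\eps_1\cdots\eps_p\,\sigma_p(\eps_1a_1+\dots+\eps_pa_p),
\end{equation}
as in \cite{HHY}. This identity follows from polarization and $t^p=\sigma_p(t)+(-1)^p\sigma_p(-t)$. The coefficients of the $q_B$ enter only the output layer.
\end{proof}

Admissibility can be read in terms of continuity at faces. Define the subspace of Hermite type
\[
\widetilde V_h^p=\left\{u_h\in V_h^p:\ \begin{array}{l}\text{for each interior face $F$ of codimension $m\ge1$, the derivatives}\\ \text{of order at most $m-1$ of the $u_K$, $K\supset F$, agree on $F$}\end{array}\right\}.
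\]
For $d=2$ this requires $C^1$ continuity at interior vertices. For $d=3$ it requires $C^1$ continuity at interior edges and $C^2$ continuity at interior vertices. The mesh is \emph{in general position} if two distinct facets with a common point in $\Omega$ never lie in the same hyperplane. This holds, for example, if no $d+1$ vertices lie in a hyperplane.

\begin{proposition}[Continuity at faces]\label{prop:hermite}
On every simplicial mesh of $\Omega$, all functions in $\widetilde V_h^p$ are admissible. If the mesh is in general position, they are the only admissible functions in $V_h^p$.
\end{proposition}

\begin{proof}
Let $u_h\in\widetilde V_h^p$ and fix $x,v,m$. Take $x'$ in the set $O$ of Lemma~\ref{lem:basic}(ii), and let $F$ be the face containing $x'$ in its relative interior. The hyperplanes of $\cA_F$ intersect in the affine hull of $F$, and they all contain $X_m$. Hence $\codim F\le m$.

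If $\codim F=m$, the $2^m$ polynomials in $J^m_{x',v}u_h$ have the same Taylor polynomial of degree $m-1$ at $x'$. Their alternating sum vanishes to order $m$ there. If $\codim F<m$, then on a small ball about $x'$ the function $u_h$ is a piecewise polynomial for $\cA_F$, whose transversal sets have fewer than $m$ members. So $J^m_{x',v}u_h=0$ by Lemma~\ref{lem:basic}(i) and (iii). Therefore $J^m_{x,v}u_h$ vanishes to order $m$ on $O$, and hence at $x\in X_m$.

Now let the mesh be in general position and let $u_h\in V_h^p$ be arbitrary. Take an interior face $F$ of codimension $m\ge1$, a point $x$ in its relative interior, and a facet $\tau=K\cap K'$ containing $F$. Number the barycentric coordinates of $K$ so that $\lambda_1$ vanishes on $\tau$ and $\lambda_1,\dots,\lambda_m$ vanish on $F$. Let $v$ be the basis dual to $\nabla\lambda_1,\dots,\nabla\lambda_d$. We claim that
\begin{equation}\label{eq:single}
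J^m_{x,v}u_h=u_K-u_{K'} .
\end{equation}

Pair the sign vectors that differ only in $\eps_1$. For small $t$, the segment joining the two points $\gamma_\eps(t)$ of a pair crosses no facet hyperplane except $X_1=\{\lambda_1=0\}$, by \eqref{eq:sign}. It can meet only facets containing $x$, and $\tau$ is the only such facet in $X_1$. At the crossing point, $\lambda_i=\eps_it^{d+1-i}$ for $2\le i\le m$, and $\lambda_i>0$ for $i>m$. Thus the segment meets $\tau$ exactly when $\eps_2=\dots=\eps_m=1$. All other pairs cancel, which proves \eqref{eq:single}.

If $u_h$ is admissible, $u_K-u_{K'}$ therefore vanishes to order $m$ on $F$. Any two elements containing the interior face $F$ are joined by a chain of elements that share facets containing $F$. Hence $u_h\in\widetilde V_h^p$.
\end{proof}

\subsection{Differentiability}

With its modified backward rules, the network of \cite{HHY} returns at $x$ the mean of $\nabla u_K(x)$ over the elements $K\ni x$. We compare this with backpropagation through the network of Proposition~\ref{prop:mesh}. First merge the neurons $\lambda_\tau^*$ that belong to the same hyperplane, using positive homogeneity and $\sigma_1(-t)=\sigma_1(t)-t$.

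\begin{proposition}[Gradients]\label{prop:grad}
\leavevmode
\begin{enumerate}
\item[(i)] Let $p\ge2$, let $u_h\in V_h^p$ be admissible, and assign any value $\kappa$ to $\sigma_1'(0)$. Backpropagation through the merged network returns $\nabla u_h(x)$ at every $x\in\Omega$ where $u_h$ is differentiable. If $\kappa=\frac12$ and $u_h\in\widetilde V_h^p$, it returns the mean of $\nabla u_K(x)$ over $K\ni x$ at every $x\in\Omega$.
\item[(ii)] Let the mesh be in general position, let $u_h\in V_h^p$, and let $u_\theta$ be any ReLU layer with a $C^1$ head. If $x\in\Omega$ lies on the relative boundary of a facet $K\cap K'$, then
\[
\|\nabla(u_h-u_\theta)\|_{L^\infty(\Omega)}\ge\tfrac14\,|\nabla u_K(x)-\nabla u_{K'}(x)| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\sigma_p\in C^1$, the usual chain rule applies to the second layer. The one-sided directional derivative at $x$ has the form
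\[
u_h'(x;y)=g\cdot y+\sum_{H\ni x}\beta_H\,\sigma_1(\nabla\ell_H\cdot y),
\]
and backpropagation returns $g+\kappa\sum_{H\ni x}\beta_H\nabla\ell_H$. The hyperplanes in the sum are distinct, so their kinks cannot cancel. If $u_h$ is differentiable at $x$, then all $\beta_H$ vanish, and the returned vector is $g=\nabla u_h(x)$.

For $\kappa=\frac12$, the returned vector represents the linear function $\frac12\bigl(u_h'(x;y)-u_h'(x;-y)\bigr)$. In the relative interior of a facet, it is therefore the mean of the two element gradients. At every other point of $\Omega$, the element gradients of a function in $\widetilde V_h^p$ coincide.

(ii) By continuity, we may assume that $x$ lies in the relative interior of a face of codimension two. Choose $v$ as in \eqref{eq:single} with $m=2$. Away from the hyperplanes of its neurons, $\nabla u_\theta$ is a sum of terms $\partial_iG\cdot\mathbf 1_{\{\ell_i>0\}}\nabla\ell_i$. The limit of each term along $\gamma_\eps$ depends on at most one of $\eps_1,\eps_2$. Hence
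\[
\sum_{\eps\in\{\pm1\}^2}\eps_1\eps_2\lim_{t\downarrow0}\nabla(u_h-u_\theta)(\gamma_\eps(t))=\nabla u_K(x)-\nabla u_{K'}(x).
\]
For small $t>0$ the gradient is continuous near $\gamma_\eps(t)$, so each of the four limits is bounded by the $L^\infty$ norm.
\end{proof}

Part (ii) gives a positive lower bound for the hat function of any interior vertex. On such meshes, replacing the cell activation and the averaging by $C^1$ operations cannot even approximate the gradients of all Lagrange functions uniformly.

\section{Application}\label{sec:app}

We first identify a two-layer output space, and then apply the characterization to smooth elements and to Lagrange elements. The domain remains a convex polytope.

\begin{example}[A ReLU layer followed by a $\mathrm{ReLU}^p$ layer]\label{ex:output}
\emph{For $p\ge d$, the functions computed on $\Omega$ by the networks $[d,(n_1,\sigma_1),(n_2,\sigma_p),1]$, with arbitrary widths and weights, are exactly the admissible continuous piecewise polynomials of degree at most $p$ on finite polyhedral partitions.}

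The second-layer preactivations are continuous and piecewise affine, so every output is a continuous piecewise polynomial of degree at most $p$. The head is of class $C^{p-1}$, hence $C^{d-1}$, and Proposition~\ref{prop:arr} gives admissibility. Conversely, an admissible function has the form in Proposition~\ref{prop:arr}(c) for the hyperplanes of its partition, and \eqref{eq:prod} turns this form into a network. This determines, for $p\ge d$, the proper subspace that arises at depth two in \cite[Theorem~4.2]{HuXu}.
\end{example}

\begin{example}[Smooth elements and the optimal smoothness]
Every $C^{d-1}$ function in $V_h^p$ belongs to $\widetilde V_h^p$, and so has the representation \eqref{eq:rep}. In the plane this covers all $C^1$ splines, including the Argyris, Clough--Tocher and Powell--Sabin spaces \cite{LaiSchumaker}, with macro-elements regarded on their split meshes. The cubic Hermite triangle is covered as well, although it is only continuous across edges.

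In dimension $d$, Hu, Lin and Wu \cite{HLW} construct elements with $C^{r_m}$ continuity at faces of codimension $m$ whenever $r_{m+1}\ge2r_m$ and $p\ge2r_d+1$. If $r_2\ge1$, then $r_m\ge2^{m-2}\ge m-1$ for $m\ge2$. All these spaces, including the tetrahedral \v{Z}en\'{\i}\v{s}ek space, are therefore represented without a cell activation.

\emph{For every $d\ge2$ there is a $C^{d-2}$ spline that is not a ReLU layer with a $C^{d-1}$ head.} Let $\xi_1,\dots,\xi_d$ be the standard basis. Choose $\xi_{d+1},\dots,\xi_{2d-1}$ with positive entries so that any $d$ of the $2d-1$ vectors are independent. Let $f$ be the density of the image of Lebesgue measure on $[0,\infty)^{2d-1}$ under $t\mapsto\sum_it_i\xi_i$. This multivariate truncated power is of class $C^{d-2}$, is piecewise polynomial of degree $d-1$ for the hyperplanes spanned by the $\xi_i$, and satisfies
\[
\partial_{\xi_{d+1}}\cdots\partial_{\xi_{2d-1}}f=\mathbf 1_{(0,\infty)^d}
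\]
on the chambers \cite{Dahmen}. Iterated jumps commute with chamberwise differentiation. For the standard basis $v$ we get
\[
\partial_{\xi_{d+1}}\cdots\partial_{\xi_{2d-1}}J^d_{0,v}f=J^d_{0,v}\mathbf 1_{(0,\infty)^d}=1 .
\]
Thus $J^d_{0,v}f$ does not vanish to order $d$ at the origin. Triangulating a cube about the origin compatibly with these hyperplanes gives the required function in $V_h^{d-1}$.
\end{example}

\begin{example}[Planar Lagrange elements]
Let $d=2$ and $p\ge3$. For an interior vertex $z$, let $n_z$ be the number of distinct lines spanned by the edges at $z$. \emph{On every triangulation of $\Omega$, the functions of $V_h^p$ that are ReLU layers with a $C^1$ head form a subspace of codimension}
\[
\sum_{z\in\Omega}(n_z-2),
\]
\emph{where the sum is over the interior vertices.} In particular, the codimension is independent of $p$.

For $m=1$, condition \eqref{eq:adm} follows from continuity. For $m=2$ it is automatic away from vertices. At a vertex $z$ it says that, on each line through $z$, the gradient jumps of $u_h'(z;\cdot)$ on the two rays agree.

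Let $k_z$ be the number of edges at $z$. The continuous piecewise linear homogeneous functions on the fan at $z$ form a space $L_z$ of dimension $k_z$. Exactly $k_z-n_z$ lines contain two edges at $z$. Subtracting a multiple of one ReLU for each of these lines removes all jumps from a function satisfying the condition, leaving a linear function. The condition therefore defines a subspace of $L_z$ of dimension $2+k_z-n_z$, and so of codimension $n_z-2$.

It remains to show that the map $V_h^p\to\bigoplus_zL_z$, $u_h\mapsto(u_h'(z;\cdot))_z$, is onto. Let $\Phi_z$ be the linear hat functions. For a neighbor $z'$ of $z$, the function $\Phi_z^2\Phi_{z'}\in V_h^3$ has the same directional derivatives at $z$ as $\Phi_{z'}$, and zero directional derivatives at every other vertex. The functions $\Phi_{z'}'(z;\cdot)$ form a basis of $L_z$, which proves the claim.
\end{example}

\begin{example}[Low degrees]
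Suppose that the mesh is in general position, that every interior facet has a vertex in $\Omega$, and that $p\le d-1$. For admissible $u_h$, Proposition~\ref{prop:hermite} shows that each facet jump $u_K-u_{K'}$ vanishes to order $d$ at a vertex. Having degree less than $d$, it is zero. Hence the only functions of $V_h^p$ that are ReLU layers with a $C^{d-1}$ head are global polynomials.
\end{example}

\section{Conclusion}\label{sec:con}

On a convex polytope, one ReLU layer followed by product modules represents exactly those finite element functions whose $m$-fold jumps vanish to order $m$. The hyperplanes of the mesh suffice, the polynomial degree is preserved, and each product involves only facets at a single vertex. On meshes in general position, these functions form the subspace $\widetilde V_h^p$ of Hermite type.

The construction has limitations. It relies on cancellation outside the facets, so arbitrary output weights need not give a function of $V_h^p$, and we have not bounded the size of the weights. The characterization uses convexity; on a nonconvex domain it gives a representation only for functions known to have an admissible extension to a convex set. Finally, Example~\ref{ex:output} leaves open the output space of the activation sequence $\sigma_1,\sigma_p$ for $2\le p<d$, where the head is less smooth than $C^{d-1}$.

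\end{document}
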